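\documentclass[11pt]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumerate}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\F}{\mathcal{F}}
\newcommand{\e}{\varepsilon}
\newcommand{\bmu}{\overline{\mu}}
\DeclareMathOperator*{\argmax}{argmax}

\title{A Short Proof of the Almost-Sure Reachability Theorem\\
for Stochastic Multi-Mode Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  In a stochastic multi-mode system, a controller repeatedly selects one of
  finitely many compactly supported distributions and a duration, and the state
  moves for that duration with a velocity drawn from that distribution.
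  Somenzi, Touri and Trivedi proved that such a system can be steered safely and
  almost surely from every point of a bounded, open, path-connected set to every
  neighborhood of every other point, if and only if each direction has a
  positive inner product with some mean velocity.
  We give a short and elementary proof of their theorem.
  One explicit feedback law keeps the state in a tube around a reference point
  that moves along a path. A second-order estimate and Fatou's lemma show that
  the durations have an infinite sum, so the reference point arrives at the
  target and the state arrives with it.
\end{abstract}

\section{Introduction}
\label{sec:introduction}

A motion planner usually hands a path to a lower control layer and relies on
that layer to follow it. When the available motions are noisy, it is not clear
that the lower layer can do so with probability one. It can avoid obstacles by
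taking shorter steps as it gets close to them, but steps that shrink too quickly
may never bring it to the goal.

Somenzi, Touri and Trivedi~\cite{STT} introduced \emph{stochastic multi-mode
systems} to study this question. Such a system has finitely many modes, each a
compactly supported distribution of velocities. Their main theorem, stated below
as Theorem~\ref{thm:main}, says that in a bounded, open and path-connected safety
set only the means matter. Every target can be approached from every start,
safely and almost surely, exactly when every nonzero vector has a positive inner
product with the mean of some mode.

The work lies in showing that this condition is sufficient. The proof
in~\cite{STT}, the only earlier one known to us, has three stages. The first
reaches the center of a ball. It uses a logarithmic moment estimate, a step-size
constant tuned to the drift and the tolerance, and a consequence of the
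Robbins--Siegmund theorem. The second chains these policies to travel between
two points of a ball. The third covers a path by balls and chains the resulting
policies along the intersection graph of the cover.

Our proof replaces the three stages by one policy. A reference point travels
slowly along the path, and the controller always aims at it. Each dwell time is
proportional to the \emph{square} of the margin left in a ball around the
reference point. The state then stays in the moving ball by the triangle
inequality. Since the ball moves with the clock, the only thing left to prove is
that the clock does not stall, and this takes one inequality and Fatou's lemma.
There are no intermediate targets, no concatenation of policies and no
martingale convergence theorem. The argument also gives a deterministic bound on
the arrival time (Corollary~\ref{cor:time}).

Multi-mode systems with exact rates are due to Alur, Trivedi and
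Wojtczak~\cite{ATW}, and Krishna \emph{et al}.~\cite{KKSTT} treat them in
non-convex safety sets. For rates chosen by an adversary from bounded sets, Alur
\emph{et al}.~\cite{AFMT} study safe scheduling and Bhave
\emph{et al}.~\cite{BJKST} study path following.

The ingredients of our proof have clear precedents. From~\cite{STT} we keep the
greedy choice of mode, the quadratic margin in a ball, the idea of tying the
dwell time to this margin (linearly, in that paper), and the short proof of
necessity. Aiming at a moving point and expanding the squared distance is the
extremal aiming of Krasovskii and Subbotin~\cite{KS}; the same expansion
underlies Blackwell's approachability theorem~\cite{Blackwell}. Discounting a
function that blows up at the boundary is the device in Khasminskii's
non-explosion test~\cite{Khasminskii}, and the reciprocal of a margin is used as
such a function in the safe control of diffusions~\cite{Clark,NH}.
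State-dependent step sizes, whose sum must then be shown to diverge, occur in
stochastic approximation~\cite{Kamal} and in adaptive Euler schemes~\cite{FG}.
Our contribution is to reduce the reachability theorem to a divergence statement
of this kind, with a dwell time for which that statement has a very short proof.

Section~\ref{sec:prelims} lists the standard facts we use, and
Section~\ref{sec:problem} states the model and the theorem. The proof consists
of a scalar estimate in Section~\ref{sec:one-dim} and its application in
Section~\ref{sec:general}. Section~\ref{sec:algorithms} describes the resulting
controller, and Section~\ref{sec:conclusion} concludes.

\section{Preliminaries}
\label{sec:prelims}

The Euclidean inner product and norm on $\R^n$ are $u\cdot v$ and $\|u\|$, and
$B(x,r)$ is the open ball with center $x$ and radius $r$. We put
$[\gamma]=\{1,\ldots,\gamma\}$ and $a\wedge b=\min(a,b)$. The mean of a
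distribution $\mu$ on $\R^n$ is $\bmu$.

\subsection{Probability}

Three textbook facts are needed (see, e.g.,~\cite{Durrett}).
\begin{enumerate}[i.]
\item If $X$ is $\F$-measurable, then $E(XZ\mid\F)=X\,E(Z\mid\F)$, provided that
  $X,Z\geq0$ or that $Z$ and $XZ$ are integrable.
\item (Fatou's lemma.) If $Y(k)\geq0$ for all $k$, then
  $E(\liminf_k Y(k))\leq\liminf_k E(Y(k))$.
\item (Bounded convergence.) If the $X(k)$ are uniformly bounded and converge
  almost surely to $X$, then $E(X(k))\to E(X)$.
\end{enumerate}

\subsection{Paths}
\label{sec:paths}

A curve $\nu$ is \emph{$\lambda$-Lipschitz} if
$\|\nu(t)-\nu(s)\|\leq\lambda|t-s|$ for all $s,t$. In an open, path-connected
set $S\subseteq\R^n$, any two points are joined by a polygonal path. Indeed,
being so joined is an equivalence relation on $S$ with open classes, and
connectedness leaves room for only one class. Such a path is compact, so for all
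small $r>0$ every ball of radius $r$ centered on it lies in $S$.

\section{Problem Formulation}
\label{sec:problem}

The model is that of~\cite{STT}. A \emph{stochastic multi-mode system} is a
finite, nonempty family $\M=\{\mu_1,\ldots,\mu_\gamma\}$ of compactly supported
Borel probability measures on $\R^n$, called \emph{modes}. Fix $L>0$ such that
every vector in their supports has norm at most $L$.

The system starts from a given point $x(0)$ at time $t_0=0$. At time $t_k$ the
controller picks a mode $m(k)\in[\gamma]$ and a dwell time $d(k)$. A velocity
$\eta_{k+1}$ is then drawn, and
\[
  t_{k+1}=t_k+d(k),\qquad
  x(t)=x(t_k)+(t-t_k)\,\eta_{k+1}\quad\text{for } t_k\leq t\leq t_{k+1}.
\]
Let $\F_k=\sigma(\eta_1,\ldots,\eta_k)$, with $\F_0$ trivial. Given $\F_k$, the
velocity $\eta_{k+1}$ has distribution $\mu_{m(k)}$. Hence, outside a null set
that we discard,
\[
  \|\eta_{k+1}\|\leq L
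  \qquad\text{and}\qquad
  E(\eta_{k+1}\mid\F_k)=\bmu_{m(k)}.
\]

\begin{definition}[Control policy]
  A (causal) \emph{policy} is a sequence of pairs $(m(k),d(k))$, $k\geq0$, with
  values in $[\gamma]\times[0,\infty)$, the $k$-th pair being $\F_k$-measurable.
\end{definition}

The policy constructed below has $d(k)>0$, so the results are the same if zero
dwell times are forbidden.

\begin{definition}[$\e$-Reachability]
  The system $\M$ has the \emph{$\e$-reachability property with safety set $S$}
  if for all $x_s,x_f\in S$ and all $\e>0$ some policy achieves the following
  from $x(0)=x_s$: almost surely there is a finite $k$ with
  $x(t_k)\in B(x_f,\e)$ and $x(t)\in S$ for all $t\in[0,t_k]$.
\end{definition}

\begin{definition}[Expected system]
  The \emph{expected system} $\overline{\M}$ is obtained from $\M$ by replacing
  each $\mu_i$ with the point mass at $\bmu_i$.
\end{definition}

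\begin{theorem}[Somenzi, Touri and Trivedi~{\cite[Theorem~3]{STT}}]
  \label{thm:main}
  For a stochastic multi-mode system $\M$ and a nonempty, bounded, open,
  path-connected set $S\subset\R^n$, these three conditions are equivalent.
  \begin{enumerate}[(a)]
  \item $\M$ has the $\e$-reachability property with safety set $S$.
  \item $\overline{\M}$ has the $\e$-reachability property with safety set $S$.
  \item Each nonzero $v\in\R^n$ satisfies $\bmu_i\cdot v>0$ for some
    $i\in[\gamma]$.
  \end{enumerate}
\end{theorem}

\section{One-Dimensional Dynamics}
\label{sec:one-dim}

Whatever the dimension of the system, the probabilistic part of the sufficiency
proof concerns one scalar process, the safety margin $\alpha(k)$. The next lemma
says that a margin whose expected loss is of second order in the dwell time
cannot be used up in finite time.

\begin{lemma}
  \label{lem:clock}
  Let $\alpha(k)\in(0,1]$ be $\F_k$-measurable for each $k\geq0$, with
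  $\alpha(0)=1$. Put $d(k)=\alpha(k)^2/9$ and $D(k)=\alpha(k)-\alpha(k+1)$. If
  \begin{equation}
    \label{eq:loss}
    |D(k)|\leq 2d(k)
    \qquad\text{and}\qquad
    E(D(k)\mid\F_k)\leq d(k)^2
  \end{equation}
  for all $k$, then $t_k=\sum_{j<k}d(j)$ tends to infinity almost surely.
\end{lemma}

\begin{proof}
  Let $u=D(k)/\alpha(k)$. Then $|u|\leq 2d(k)/\alpha(k)<1/2$, so
  \[
    \frac{\alpha(k)}{\alpha(k+1)}=\frac{1}{1-u}
    =1+u+\frac{u^2}{1-u}\leq 1+u+2u^2 .
  \]
  By \eqref{eq:loss} and $\alpha(k)\leq1$,
  \begin{equation}
    \label{eq:key}
    E\Big(\frac{\alpha(k)}{\alpha(k+1)}\;\Big|\;\F_k\Big)
    \leq 1+\frac{d(k)^2}{\alpha(k)}+\frac{8d(k)^2}{\alpha(k)^2}
    \leq 1+\frac{9d(k)^2}{\alpha(k)^2}
    =1+d(k)\leq e^{d(k)} .
  \end{equation}
  Put $Y(k)=e^{-t_k}/\alpha(k)$. As $\alpha(k)$ and $t_{k+1}=t_k+d(k)$ are
  $\F_k$-measurable, \eqref{eq:key} gives $E(Y(k+1)\mid\F_k)\leq Y(k)$. Thus
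  $E(Y(k))\leq1$ for all $k$, and by Fatou's lemma $\liminf_kY(k)$ is almost
  surely finite. But if $t_k$ stays bounded, then $d(k)\to0$, so
  $\alpha(k)\to0$ and $Y(k)\to\infty$. Hence this has probability zero.
\end{proof}

The equality in \eqref{eq:key} is the reason for taking $d(k)=\alpha(k)^2/9$.

\section{Higher-Dimensional Dynamics}
\label{sec:general}

The function $v\mapsto\max_i\bmu_i\cdot v$ is continuous and the unit sphere is
compact. So condition~(c) holds if and only if there is a $\lambda>0$ with
\begin{equation}
  \label{eq:lambda}
  \max_{i\in[\gamma]}\ \bmu_i\cdot v\ \geq\ \lambda\|v\|
  \qquad\text{for all } v\in\R^n .
\end{equation}
Necessarily $\lambda\leq L$. We first show that the system can keep up with any
point that moves at speed at most $\lambda$, and then deduce the theorem.

\begin{lemma}
  \label{lem:track}
  Suppose that \eqref{eq:lambda} holds with $\lambda>0$. Let
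  $\nu:[0,\infty)\to\R^n$ be a $\lambda$-Lipschitz curve with $\nu(0)=x(0)$, and
  let $r>0$. There is a policy with positive dwell times under which, almost
  surely, $t_k\to\infty$ and $\|\nu(t)-x(t)\|<r$ for all $t\geq0$.
\end{lemma}

\begin{proof}
  Take $r$ as the unit of length and $r/(2L)$ as the unit of time. Then $r=1$
  and $\lambda\leq L=1/2$, so the error $w(t)=\nu(t)-x(t)$ is $1$-Lipschitz.
  Write $w_k=w(t_k)$ and $\alpha(k)=1-\|w_k\|^2$, and use the policy
  \begin{equation}
    \label{eq:policy}
    m(k)=\argmax_{i\in[\gamma]}\ \bmu_i\cdot w_k,
    \qquad
    d(k)=\alpha(k)^2/9,
  \end{equation}
  with ties going to the smallest index. Both choices are $\F_k$-measurable.

  (Safety.) If $\|w_k\|<1$, then $0<d(k)\leq\alpha(k)/9<1-\|w_k\|$, and
  therefore $\|w(t)\|<1$ on $[t_k,t_{k+1}]$. Since $w_0=0$, induction gives this
  for every $k$. In particular $\alpha(k)\in(0,1]$.

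  (Progress.) The increment
  $\Delta=w_{k+1}-w_k=\nu(t_{k+1})-\nu(t_k)-d(k)\eta_{k+1}$ has norm at most
  $d(k)$. By the Lipschitz bound on $\nu$, the choice of $m(k)$ and
  \eqref{eq:lambda},
  \[
    E(w_k\cdot\Delta\mid\F_k)
    \leq d(k)\big(\lambda\|w_k\|-\bmu_{m(k)}\cdot w_k\big)\leq0 .
  \]
  The loss of margin $D(k)=\|w_{k+1}\|^2-\|w_k\|^2$ can be written in two ways:
  \[
    D(k)=(w_k+w_{k+1})\cdot\Delta=2\,w_k\cdot\Delta+\|\Delta\|^2 .
  \]
  The first gives $|D(k)|\leq2d(k)$, and the second gives
  $E(D(k)\mid\F_k)\leq d(k)^2$. By Lemma~\ref{lem:clock}, almost surely
  $t_k\to\infty$, so that the intervals $[t_k,t_{k+1}]$ cover $[0,\infty)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
  The expected system is itself a stochastic multi-mode system, with the same
  means as $\M$. So (b)~$\Leftrightarrow$~(c) is a special case of
  (a)~$\Leftrightarrow$~(c), which we now prove.

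  (a $\Rightarrow$ c) This part follows~\cite{STT}. Suppose that a unit vector
  $v$ has $\bmu_i\cdot v\leq0$ for all $i$. Choose $x_s\in S$ and $\e>0$ with
  $x_f=x_s+2\e v\in S$, and take a policy given by~(a). Let $N$ be the first
  index with $x(t_N)\in B(x_f,\e)$. Almost surely $N$ is finite and
  $x(t_k)\in S$ for all $k\leq N$. The variables
  $X(k)=v\cdot(x(t_{k\wedge N})-x_s)$ are therefore bounded in absolute value by
  the diameter of $S$, and
  \[
    E(X(k+1)-X(k)\mid\F_k)=1_{\{N>k\}}\,d(k)\,\bmu_{m(k)}\cdot v\leq0 .
  \]
  So $E(X(k))\leq0$ for all $k$, and bounded convergence gives
  $E(v\cdot(x(t_N)-x_s))\leq0$. This is impossible, because
  $v\cdot(z-x_s)>\e$ for every $z\in B(x_f,\e)$.

  (c $\Rightarrow$ a) Take $\lambda>0$ as in \eqref{eq:lambda}, and let
  $x_s,x_f\in S$ and $\e>0$ be given. By Section~\ref{sec:paths} there are a
  polygonal path from $x_s$ to $x_f$ and an $r\in(0,\e]$ such that every ball of
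  radius $r$ centered on the path lies in $S$. Let $\nu$ run along the path at
  speed $\lambda$ and then rest at $x_f$, and apply Lemma~\ref{lem:track}.
  Almost surely $x(t)\in B(\nu(t),r)\subseteq S$ for all $t$, and
  $t_k\to\infty$. For all large $k$ we thus have $\nu(t_k)=x_f$ and
  $x(t_k)\in B(x_f,\e)$.
\end{proof}

As in~\cite{STT}, the boundedness of $S$ is used only for necessity. The last
paragraph of the proof also shows when the state arrives, and that it stays.

\begin{corollary}
  \label{cor:time}
  Suppose that $\M$ satisfies \eqref{eq:lambda} with $\lambda>0$. Let $S$ be an
  open set, possibly unbounded, that contains a polygonal path of length $\ell$
  from $x(0)$ to $x_f$. For every $\e>0$ there is a policy under which, almost
  surely, $t_k\to\infty$, the state never leaves $S$, and $x(t)\in B(x_f,\e)$
  for all $t\geq\ell/\lambda$.
\end{corollary}

\section{Algorithms}
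\label{sec:algorithms}

Suppose that a planner supplies a polygonal path, and choose $r$ and $\nu$ as in
the proof above. In the original units, the policy \eqref{eq:policy} is one
loop, started at $t=0$ and repeated until the state is in $B(x_f,\e)$.
\begin{enumerate}
\item Measure the error $w=\nu(t)-x(t)$.
\item Select a mode $i$ that maximizes $\bmu_i\cdot w$.
\item Apply it for the time
  $d=\dfrac{r}{18L}\Big(1-\dfrac{\|w\|^2}{r^2}\Big)^2$, and replace $t$ by
  $t+d$.
\end{enumerate}

An admissible speed $\lambda$ comes from one linear program. Let $K$ be the
convex hull of the means and let $e_1,\ldots,e_n$ be the standard basis.
Maximize $\rho\geq0$ subject to each of the $2n$ vectors $\pm\rho e_j$ being a
convex combination of the means. If some $\rho>0$ is feasible, then
$\max_i\bmu_i\cdot v\geq\rho\max_j|v_j|\geq(\rho/n)\|v\|$, so
\eqref{eq:lambda} holds with $\lambda=\rho/n$. Conversely, assume
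\eqref{eq:lambda}. Any $p\notin K$ is separated from $K$ by a unit vector $v$,
which gives $\|p\|\geq p\cdot v>\max_i\bmu_i\cdot v\geq\lambda$. Hence
$\rho=\lambda$ is feasible.

Condition~(c) therefore holds exactly when the program has a positive optimum.
Rational linear programs are solvable in polynomial time~\cite{Khachiyan}. When
the means are given as rational vectors, this recovers the result of~\cite{STT}
that the conditions of Theorem~\ref{thm:main} can be decided in polynomial time.

\section{Conclusion}
\label{sec:conclusion}

Following a moving reference point turns almost-sure reachability into the
statement that the dwell times have an infinite sum. With a dwell time quadratic
in the safety margin, that statement follows from the single estimate
\eqref{eq:key}. The arrival time has a deterministic bound, but the number of
decisions is shown only to be almost surely finite, and no minimum dwell time is
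guaranteed. It would be useful to know how small the expected number of
decisions can be made for a given path and tube.

\begin{thebibliography}{99}

\bibitem{AFMT}
R.~Alur, V.~Forejt, S.~Moarref, and A.~Trivedi.
Safe schedulability of bounded-rate multi-mode systems.
In \emph{HSCC}, pages 243--252, 2013.

\bibitem{ATW}
R.~Alur, A.~Trivedi, and D.~Wojtczak.
Optimal scheduling for constant-rate multi-mode systems.
In \emph{HSCC}, pages 75--84, 2012.

\bibitem{BJKST}
D.~Bhave, S.~Jha, S.~N. Krishna, S.~Schewe, and A.~Trivedi.
Bounded-rate multi-mode systems based motion planning.
In \emph{HSCC}, pages 41--50, 2015.

\bibitem{Blackwell}
D.~Blackwell.
An analog of the minimax theorem for vector payoffs.
\emph{Pacific Journal of Mathematics}, 6:1--8, 1956.

\bibitem{Clark}
A.~Clark.
Control barrier functions for stochastic systems.
arXiv:2003.03498, 2020.

\bibitem{Durrett}
R.~Durrett.
\emph{Probability: Theory and Examples}.
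Cambridge University Press, 2010.

\bibitem{FG}
W.~Fang and M.~B. Giles.
Adaptive Euler--Maruyama method for SDEs with non-globally Lipschitz drift:
Part~I, finite time interval.
arXiv:1609.08101, 2016.

\bibitem{Kamal}
S.~Kamal.
Stabilization of stochastic approximation by step size adaptation.
arXiv:1007.4689, 2010.

\bibitem{Khachiyan}
L.~G. Khachiyan.
A polynomial algorithm in linear programming.
\emph{Soviet Mathematics Doklady}, 20:191--194, 1979.

\bibitem{Khasminskii}
R.~Khasminskii.
\emph{Stochastic Stability of Differential Equations}.
Springer, 2nd edition, 2012.

\bibitem{KS}
N.~N. Krasovskii and A.~I. Subbotin.
\emph{Game-Theoretical Control Problems}.
Springer, 1988.

\bibitem{KKSTT}
S.~N. Krishna, A.~Kumar, F.~Somenzi, B.~Touri, and A.~Trivedi.
The reach-avoid problem for constant-rate multi-mode systems.
arXiv:1707.04151, 2017.

\bibitem{NH}
Y.~Nishimura and K.~Hoshino.
Control barrier functions for stochastic systems and safety-critical control
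designs.
arXiv:2209.08728, 2022.

\bibitem{STT}
F.~Somenzi, B.~Touri, and A.~Trivedi.
Almost-sure reachability in stochastic multi-mode system.
arXiv:1610.05412, 2016; conference version in \emph{HSCC}, 2018.
Numbering and comparisons here refer to the arXiv version.

\end{thebibliography}

\end{document}
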